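# The Strong Individual Secrecy Capacity Region and a Square-Root Leakage Law for Classes of Broadcast Channels With Complementary Receiver Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies strong individual secrecy for the two-receiver discrete memoryless broadcast channel with complementary receiver side information. A single-letter capacity region is derived when the eavesdropper is less noisy than one legitimate receiver and that receiver has an output symbol reachable from every input. The channel to the other receiver is arbitrary. When the eavesdropper moreover has the same transition probabilities as the former receiver, the weak secrecy capacity region is also determined. It can be larger by a factor of two, the most that any channel allows. Between the two regions, the least leakage at blocklength $n$ and subexponentially vanishing error probability $\epsilon_n$ has order $\sqrt{n\log(1/\epsilon_n)}$. For channels with positive transition probabilities, the weak and strong regions coincide exactly where the weak region is continuous in the channel. Finally, both regions are found for the Gaussian channel whose eavesdropper has the signal-to-noise ratio of the weaker receiver.

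## I. Introduction

### A. Background

A code is weakly secure if the information leaked to an eavesdropper is a vanishing fraction of the blocklength, and strongly secure if the leakage itself vanishes. Wyner [1] and Csiszár and Körner [2] derived the wiretap capacity under the first criterion. Csiszár [3] and Maurer and Wolf [4] later showed that the second criterion costs no rate. Mojahedian, Gohari and Aref [5] reached the same conclusion for a large class of wireline networks. Multi-user regions are therefore often derived under weak secrecy in the expectation that they can be upgraded.

In the broadcast channel with complementary receiver side information, each of two receivers already knows the message requested by the other. Individual secrecy asks that each message, taken alone, be hidden from an eavesdropper [6], [7]. The randomness that confuses the eavesdropper may then be a dummy index, as in Wyner secrecy coding, or the other message, as in Carleial-Hellman secrecy coding [8]. Tan, Ong and Asadi [9] showed that the second technique can replace the first in the common satellite layer of the scheme of Chen, Koyluoglu and Sezgin [6] without changing its weak secrecy region.

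A message used in this way must have few enough values to be decoded, and enough values to confuse the eavesdropper. The usual upgrade by hashing does not reconcile these demands, because the part of a message that is hashed away is no longer known to the other receiver. This paper asks whether any code can avoid the conflict, and what the conflict costs.

### B. Contributions

We say that a receiver has a *common output* if one of its output symbols has positive probability under every input. Erasure channels and channels with positive transition probabilities have this property.

1. We determine the strong secrecy capacity region when the eavesdropper is less noisy than receiver 2 and receiver 2 has a common output (Theorem 2). Nothing is assumed about receiver 1.
2. When the eavesdropper moreover has the same channel as receiver 2, we determine the weak region and the exact order of the leakage needed to leave the strong region (Theorem 3 and Corollary 1). On one erasure channel, strong secrecy halves the sum capacity.
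3. In that setting, if distinct inputs give distinct output distributions at receiver 2, strongly secure deterministic encoders achieve only equal rates (Corollary 2).
4. For every discrete memoryless channel, the loss is at most a factor of two, and any loss requires an exact tie between the eavesdropper and a receiver. If both receivers have common outputs, a loss occurs exactly at the discontinuities of the weak region (Theorem 4).
5. We determine both regions for the Gaussian channel whose eavesdropper is exactly as strong as the weaker receiver (Theorem 5).

The main step is the converse of Theorem 2. It turns a constraint on the leakage at scale $\sqrt n$ into a constraint on the rates.

### C. Paper Organization

Section II defines the model, and Section III reviews related results and the tools we borrow. Section IV states and proves the results. Section V discusses their scope.

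## II. System Model

Logarithms are natural unless rates are given in bits. We write $A^n=(A_1,\dots,A_n)$ and $A_j^n=(A_j,\dots,A_n)$, and $A_{\setminus j}$ denotes $A^n$ without its $j$th symbol. The notation $A-B-C$ denotes a Markov chain. Alphabets are finite except in Section IV-E.

A memoryless channel $p(y_1,y_2,z|x)$ connects the transmitter to receiver 1, receiver 2 and the eavesdropper. The messages $M_1$ and $M_2$ are independent and uniform, and we put $S=(M_1,M_2)$.

*Definition 1:* A code of length $n$ consists of

- message sets $\mathcal M_1$ and $\mathcal M_2$;
- a possibly stochastic encoder $p(x^n|m_1,m_2)$; and
- decoding functions $\hat M_1=g_1(Y_1^n,M_2)$ and $\hat M_2=g_2(Y_2^n,M_1)$.

Its error probability and leakage are
$$P_{\rm e}=\max_i P\{\hat M_i\ne M_i\},\qquad L=\max_i I(M_i;Z^n).$$

A code sequence has rates $(R_1,R_2)$ if $\frac1n\log|\mathcal M_i|\to R_i$. The region $\mathcal C^{\rm weak}$ consists of the rates of sequences with $P_{\rm e}\to0$ and $L/n\to0$. The region $\mathcal C^{\rm strong}$ is defined likewise with $L\to0$. Both regions are closed and convex, and they depend only on the three marginal channels.

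Every sequence with $P_{\rm e}\to0$ and $L/n\to 0$ satisfies
$$I(S;Z^n)-o(n)\le nR_i\le I(S;Y_i^n)+o(n),\qquad i\in\{1,2\}.\tag{1}$$
The left inequality follows from $I(S;Z^n)\le L+\log|\mathcal M_i|$, and the right one from Fano's inequality.

A sequence $(\epsilon_n)$ is *admissible* if $\epsilon_n\to0$ and $\log(1/\epsilon_n)=o(n)$. We then write
$$\kappa_n=\sqrt{n\log(1/\epsilon_n)},$$
so that $\kappa_n/\sqrt n\to\infty$ and $\kappa_n=o(n)$. Bounds such as $P_{\rm e}\le\epsilon_n$ are required only for large $n$. If $P_{\rm e}\to0$, then $\epsilon_n=\max\{P_{\rm e},1/n\}$ is admissible.

*Definition 2:*

- $Z$ is *less noisy* than $Y_i$, written $Z\succeq Y_i$, if $I(T;Z)\ge I(T;Y_i)$ whenever $T-X-(Y_i,Z)$.
- If $Z\succeq Y_i$, a *tie* is such a $T$ with $I(T;Z)=I(T;Y_i)>0$.
- The channel is *matched* if $Z$ and $Y_2$ have the same transition probabilities.

An eavesdropper who taps the signal of receiver 2, but lacks its side information, gives a matched channel.

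## III. Related Works

Chen et al. obtained the following weak secrecy capacity region.

**Theorem 1** ([6, Theorem 6]). *If $Z$ is degraded with respect to both $Y_1$ and $Y_2$, then $\mathcal C^{\rm weak}$ is the union over $p(x)$ of the non-negative pairs with*
$$R_i\le\min\{I(X;Y_i)-I(X;Z)+R_{3-i},\ I(X;Y_i)\},\qquad i\in\{1,2\}.$$

They also solved the case of a deterministic eavesdropper and the case of an eavesdropper stronger than both receivers. Mansour, Schaefer and Boche [7] treated less noisy and more capable receivers under strong secrecy, with these orders defined by non-strict inequalities. The example in Section IV-C lies in these classes. It shows that the formula of Theorem 1 does not give the strong region throughout them.

The region $\mathcal R^{\rm W}$ defined below is not new as an inner bound. Up to its boundary, it is the reduced region that Tan et al. [9] use to recover the rate pairs on an axis. We prove that it is a capacity region.

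The closest precedent for our converse is due to Hayashi [11] and to Watanabe, Matsumoto and Uyematsu [12]. The latter showed that an optimal-rate Slepian-Wolf encoder, used for privacy amplification on a source with positive conditional information variance, leaks at least on the order of $\sqrt n$. That result rules out one construction and leaves the capacity unchanged. Our bound applies to every code.

We will use three standard tools.

*Csiszár sum identity* [2], [10]. If $(T,T')-X^n-(Y^n,Z^n)$ and $U_j=(T',Y^{j-1},Z_{j+1}^n)$, then
$$I(T;Y^n|T')-I(T;Z^n|T')=\sum_{j}\big[I(T;Y_j|U_j)-I(T;Z_j|U_j)\big].\tag{2}$$
In particular, $Z\succeq Y$ implies $I(T;Z^n|T')\ge I(T;Y^n|T')$.

*Soft covering* [13]. Draw $u^n$ i.i.d. from $p(u)$, draw $N$ conditionally independent codewords from $\prod_jp(v_j|u_j)$, and send one of them chosen uniformly. The expected divergence of the law of $Z^n$ from $\prod_jp(z_j|u_j)$ is at most
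$$\mathbb E\log\big(1+e^{\imath_n}/N\big),\qquad \imath_n=\sum_j\log\frac{p(Z_j|V_j)}{p(Z_j|U_j)},\tag{3}$$
where the triples $(U_j,V_j,Z_j)$ in (3) are i.i.d.

*Marton's inequality* [14]. A law on $n$ symbols with divergence $D$ from a product law can be coupled to it with expected Hamming distance at most $\sqrt{nD/2}$.

## IV. Strong and Weak Individual Secrecy Capacity Regions

### A. Two Coding Schemes With One Codebook

For $U-V-X-(Y_1,Y_2,Z)$, let $c=I(V;Z|U)$ and $\Delta=I(V;Y_1|U)-c$. Define $\mathcal R^{\rm W}$ as the union, over all such distributions, of the non-negative pairs with
$$0\le R_1-R_2\le\Delta,\qquad R_2\le I(U;Y_2),\qquad R_1\le I(U;Y_1)+\Delta.\tag{4}$$
For a matched channel, define $\mathcal R^{\rm CH}$ in the same way from
$$0\le R_1-R_2\le\Delta,\qquad R_2\le I(V;Y_2),\qquad R_1\le I(V;Y_1).\tag{5}$$
The superscripts stand for Wyner and Carleial-Hellman. The support lemma [10, Appendix C] bounds the alphabets of $U$ and $V$ in terms of $|\mathcal X|$ while preserving these quantities and $I(X;Z|U)$. Hence both regions are compact.

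**Lemma 1.** *Let $(\epsilon_n)$ be admissible, and let $(R_1,R_2)$ satisfy (4) for a given distribution.*

*(a) On any channel, the rates $(R_1,R_2)$ are achieved with $P_{\rm e}\le\epsilon_n$ and $L\to0$.*

*(b) On a matched channel, for each $\theta\in[0,c]$, the rates $(R_1+\theta,R_2+\theta)$ are achieved with $P_{\rm e}\le\epsilon_n$ and $L=O(\kappa_n)$.*

*Proof of Lemma 1:* We back off from the target rates by a fixed fraction $\eta>0$, and at the end let $\eta\to0$ slowly with $n$. The constant in $O(\kappa_n)$ will not depend on $\eta$.

If $\Delta=0$, the two target rates are equal and at most $\min_iI(V;Y_i)$. Sending the modular sum of the messages as a common message gives zero leakage and exponentially small error probability.

Now let $\Delta>0$, $N_0=\lceil e^{n(1-\eta)R_2}\rceil$ and $N_b=\lceil e^{n(1-\eta)(R_1-R_2)}\rceil$. Split $M_1=(M_a,M_b)$, where $M_b$ has $N_b$ values and $M_a$ has the same alphabet as $M_2$. Draw cloud centers $u^n(j_0)$, $j_0\in\mathbb Z_{N_0}$, from $p(u)$. Draw satellites $v^n(j_0,j_1,m_b)$, $j_1\in\mathbb Z_N$, from $p(v|u)$. The encoder passes $v^n(J_0,J_1,M_b)$ through $p(x|v)$. The two schemes differ only in the indices.

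- *Wyner scheme:* $N=\lceil e^{n(c+\eta\Delta/2)}\rceil$, $J_0=M_a+M_2$ in $\mathbb Z_{N_0}$, and $J_1$ is a uniform dummy index.
- *Carleial-Hellman scheme:* $N=\lceil e^{nc-K\kappa_n}\rceil$ for a constant $K$, and $(J_0,J_1)=M_a+M_2$ in $\mathbb Z_{N_0}\times\mathbb Z_N$.

By (4), the rates of $NN_b$ and $N_0NN_b$ are strictly below $I(V;Y_1|U)$ and $I(V;Y_1)$, respectively. Receiver 1 therefore decodes all three indices. Receiver 2 decodes $J_0$, since either $N_0=1$ or its rate is strictly below $I(U;Y_2)$. Averaged over codebooks, these steps fail with exponentially small probability.

In the second scheme, receiver 2 must also find $J_1$. It knows $(J_0,M_b)$, and it looks for the unique satellite whose information density given the cloud center exceeds $nc-K\kappa_n/2$. As the channel is matched, this fails with probability at most
$$P\{\imath_n\le nc-K\kappa_n/2\}+(N-1)e^{-nc+K\kappa_n/2}.$$
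The variable $\imath_n$ is a sum of $n$ bounded i.i.d. terms with mean $c$. Hoeffding's inequality makes the first term at most $\epsilon_n^2$ for large $K$. The second term is at most $e^{-K\kappa_n/2}$, which is eventually below $\epsilon_n^2$.

In both schemes, the one-time pad makes $M_2$ independent of $Z^n$, and $M_a$ independent of $(M_b,Z^n)$. Hence $L\le I(M_b;Z^n|J_0)$, whose codebook average is at most (3). In the first scheme, (3) is exponentially small by Hoeffding's inequality. In the second, it is at most
$$\log2+K\kappa_n+\mathbb E|\imath_n-nc|=O(\kappa_n).$$
Markov's inequality selects one codebook that meets the error and leakage bounds together.

This proves (a), and it proves (b) for $\theta=c$. For $\theta<c$, use the second scheme on a fraction $\theta/c$ of the block and the first scheme on the rest. The same estimates hold on each part. ∎

### B. The Strong Secrecy Capacity Region

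The converse has three steps. Lemma 2 shows that, for a code with small leakage, a single output symbol says almost nothing about the messages once the other symbols are known. Lemma 3 builds from this a variable $Q$ that acts as a cloud center. Lemma 4 derives (4) from $Q$.

Let $Y_2^{[t]}$ denote $Y_2^n$ with each symbol independently erased with probability $t$, using a new erasure symbol.

**Lemma 2.** *Suppose that $Y_2$ has a common output, $P_{\rm e}\le\epsilon_n$ for an admissible $(\epsilon_n)$, and $I(M_1;Y_2^n)=o(\kappa_n)$. Let $\hat S=(M_1,\hat M_2)$. Then there are $\tau_n\to0$ such that $A^n=Y_2^{[\tau_n]}$ satisfies*
$$\sum_jI(\hat S;A_j|A_{\setminus j})=o(n).\tag{6}$$

*Proof of Lemma 2:* Let $y_0$ be the common output and $\mu=\min_xp(y_0|x)>0$. Put $t=\sqrt{\mu/2}\,\kappa_n/n$, so that $t\to0$ and $nt\to\infty$.

Fill the erasures of $Y_2^{[t]}$ with $y_0$ and call the result $\bar Y^n$. This is the output of the channel $\bar p(y|x)=(1-t)p(y|x)+t\mathbf 1\{y=y_0\}$, which satisfies
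$$\sum_y\frac{\bar p(y|x)^2}{p(y|x)}=1+t^2\Big(\frac1{p(y_0|x)}-1\Big)\le1+\frac{t^2}{\mu}.$$
By the Cauchy-Schwarz inequality,
$$P\{g_2(\bar Y^n,M_1)\ne M_2\}\le\epsilon_n^{1/2}e^{nt^2/(2\mu)}=\epsilon_n^{1/4}.$$
The event $F=\{g_2(\bar Y^n,M_1)\ne\hat M_2\}$ thus has probability at most $2\epsilon_n^{1/4}$.

Let $N_{\rm e}$ be the number of erasures, and condition on $(M_1,Y_2^{[t]})$. Outside $F$, the value of $\hat M_2$ is determined. On $F$, it has at most $|\mathcal Y_2|^{N_{\rm e}}$ possible values, because it is a function of $(M_1,Y_2^n)$. Since $\mathbb EN_{\rm e}^2\le(nt+1)^2$,
$$\begin{aligned}H(\hat M_2|M_1,Y_2^{[t]})&\le\log2+\mathbb E[\mathbf 1_FN_{\rm e}]\log|\mathcal Y_2|\\&\le\log 2+\sqrt{P(F)}\,(nt+1)\log|\mathcal Y_2|=o(nt).\end{aligned}$$

Put $f(\tau)=I(\hat S;Y_2^{[\tau]})$. The chain rule gives
$$f(0)-f(t)=I(\hat S;Y_2^n|Y_2^{[t]})\le I(M_1;Y_2^n)+H(\hat M_2|M_1,Y_2^{[t]})=o(nt).$$
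The mutual information is affine in the erasure probability of each position. Differentiating position by position, as for extrinsic information transfer functions [15], gives, with $A^n=Y_2^{[\tau]}$,
$$-f'(\tau)=\sum_jI(\hat S;Y_{2j}|A_{\setminus j})\ge\sum_jI(\hat S;A_j|A_{\setminus j}).$$
The mean value theorem supplies $\tau_n\in(0,t)$ with $-f'(\tau_n)=o(n)$. ∎

**Lemma 3.** *Let $\Omega$ be $Y_2$ or $Z$. Let $A^n$ be the output of a memoryless channel with input $X^n$, where $S-X^n-A^n$. This channel may depend on $n$, but it has a fixed output alphabet $\mathcal A$, and its transition probabilities tend to those of $\Omega$. Suppose that (6) holds for some $\hat S$ with $H(S|\hat S)=o(n)$. Then there is a random variable $Q$ with $(Q,S)-X^n-(Y_1^n,Y_2^n,Z^n)$ and*
$$I(S;\Omega^n|Q)=o(n),\qquad I(Q;S,X^n|\Omega^n)=o(n).\tag{7}$$

*Proof of Lemma 3:* Let $k\to\infty$ so slowly that $k$ times the sum in (6) is $o(n)$. Given $A^n$, draw $Q_1,\dots,Q_k$ from the posterior $p(\hat s|a^n)$, independently of each other and of everything else. Put $Q=Q^k$. By construction,
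$$I(Q;S,X^n|A^n)=0.$$

The variables $Q_1,\dots,Q_k$ and $Q_{k+1}=\hat S$ are conditionally i.i.d. given $A^n$. Hence the terms
$$I(Q_{l+1};A^n|Q^l)=H(Q_{l+1}|Q^l)-H(\hat S|A^n),\qquad 0\le l\le k,$$
are non-increasing in $l$, and their sum is at most $n\log|\mathcal A|$. This is the chain-rule argument used in correlation rounding [16]. It yields
$$I(S;A^n|Q)\le H(S|\hat S)+\frac{n\log|\mathcal A|}{k+1}=o(n).$$

Thus (7) holds with $A^n$ in place of $\Omega^n$. However, $Q$ depends on the channel noise, so the Markov condition still has to be restored. We have
$$\begin{aligned}I(Q;A^n|S,X^n)&\overset{(a)}\le\sum_jI(Q;A_j|A_{\setminus j},S,X^n)\\&\overset{(b)}\le\sum_j\big[H(Q|A_{\setminus j})-H(Q|A^n)\big]\\&\overset{(c)}\le k\sum_jI(\hat S;A_j|A_{\setminus j})=o(n).\end{aligned}$$
Here (a) holds because the $A_j$ are independent given $(S,X^n)$, and (b) uses $Q-A^n-(S,X^n)$. Step (c) uses $H(Q|A_{\setminus j})\le kH(\hat S|A_{\setminus j})$ and $H(Q|A^n)=kH(\hat S|A^n)$.

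The left side is the expected divergence of the law of $A^n$ given $(Q,S,X^n)$ from $\prod_jp(a_j|X_j)$. Apply Marton's inequality conditionally on $(Q,S,X^n)$, and then couple the channel to $A$ with the channel to $\Omega$ letter by letter. This produces a sequence $\Omega^n$ at expected Hamming distance $o(n)$ from $A^n$. Its law given $(Q,S,X^n)$ is exactly that of the channel to $\Omega$ with input $X^n$.

Fano's inequality, applied to each letter, gives $H(A^n|\Omega^n)+H(\Omega^n|A^n)=o(n)$. Replacing $A^n$ by $\Omega^n$ changes each of the two mutual informations by at most this amount, so (7) holds. Finally, keep the joint law of $(Q,S,X^n)$ and generate all three outputs from $X^n$ through the channel. ∎

**Lemma 4.** *Suppose that $Z\succeq Y_2$, that a code sequence satisfies (1), and that $Q$ is as in the conclusion of Lemma 3. Then the rates satisfy (4) for some distribution. If the encoders are deterministic, this distribution can be chosen with $I(X;Z|U)=0$.*

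*Proof of Lemma 4:* By (1) and $Z\succeq Y_2$, we have $R_2\le R_1$, and both $I(S;Y_2^n)$ and $I(S;Z^n)$ equal $nR_2+o(n)$. Since $I(Q;Z^n)\ge I(Q;\Omega^n)$,
$$I(Q;S,X^n|Z^n)=I(Q;S,X^n)-I(Q;Z^n)\le I(Q;S,X^n|\Omega^n)=o(n).$$
Therefore $I(S;Q,Z^n)\le nR_2+o(n)$. On the other hand,
$$I(S;Q)\ge I(S;\Omega^n)-I(S;\Omega^n|Q)=nR_2-o(n).$$
Together, these bounds show that
$$I(S;Q)=nR_2+o(n),\qquad I(S;Y_2^n|Q)\le I(S;Z^n|Q)=o(n).\tag{8}$$

Let $U_j=(Q,Y_1^{j-1},Z_{j+1}^n)$, $V_j=(S,U_j)$ and $\Delta_j=I(V_j;Y_{1j}|U_j)-I(V_j;Z_j|U_j)$. By (2) and (8), $I(S;Y_1^n|Q)=\sum_j\Delta_j+o(n)$. The chain rule gives
$$I(S;Y_1^n)\le\min\{I(S;Q),I(Q;Y_1^n)\}+I(S;Y_1^n|Q).$$
Since $I(Q;Y_1^n)\le\sum_jI(U_j;Y_{1j})$, it follows that
$$nR_1\le\min\Big\{nR_2,\sum_jI(U_j;Y_{1j})\Big\}+\sum_j\Delta_j+o(n).$$

For receiver 2, (1) and (8) give $nR_2\le I(Q;Y_2^n)+o(n)$, and
$$I(Q;Y_2^n)\le\sum_jI(Q,Y_{2,j+1}^n;Y_{2j})\overset{(a)}\le\sum_jI(Q,Z_{j+1}^n;Y_{2j})\le\sum_jI(U_j;Y_{2j}).$$
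Step (a) applies $Z\succeq Y_2$ to positions $j+1,\dots,n$, with $T=Y_{2j}$ and $T'=Q$.

If $X^n$ is a function of $S$, we also have
$$\sum_jI(X_j;Z_j|U_j)\le I(X^n;Z^n|Q)=I(S;Z^n|Q)=o(n).$$

The chain $U_j-V_j-X_j-(Y_{1j},Y_{2j},Z_j)$ holds for every $j$. Include a uniform time index in $U$ and $V$, bound their alphabets, and take a convergent subsequence of distributions. ∎

**Theorem 2.** *If $Z\succeq Y_2$ and $Y_2$ has a common output, then*
$$\mathcal C^{\rm strong}=\mathcal R^{\rm W}.$$
*Moreover, let $(\epsilon_n)$ be admissible. Every code sequence with $P_{\rm e}\le\epsilon_n$ and rates outside $\mathcal R^{\rm W}$ has*
$$\liminf_{n\to\infty}\frac{L}{\sqrt{n\log(1/\epsilon_n)}}>0.$$

*Proof of Theorem 2:* Achievability is Lemma 1(a). For the converse, suppose that $L=o(\kappa_n)$ along a subsequence, and work along that subsequence. Then (1) holds, and $I(M_1;Y_2^n)\le L$ because $Z\succeq Y_2$. Lemma 2 gives (6), and Fano's inequality gives $H(S|\hat S)=o(n)$. Lemmas 3 and 4, with $\Omega=Y_2$, place the rates in $\mathcal R^{\rm W}$. ∎

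*Remark:* For a matched channel with a common output at $Y_2$, the region is unchanged if secrecy only requires the total variation distance between $p(m_i,z^n)$ and $p(m_i)p(z^n)$ to vanish. Such codes are weakly secure. A maximal coupling also gives an $M_1'$ that is independent of $Y_2^n$ and has $P\{M_1'\ne M_1\}\to0$. The proof of Lemma 2 then applies to $\hat S=(M_1',g_2(Y_2^n,M_1'))$, since $P(F)$ still vanishes.

### C. The Weak Secrecy Capacity Region and the Square-Root Law

**Theorem 3.** *For a matched channel, $\mathcal C^{\rm weak}=\mathcal R^{\rm CH}$. For every admissible $(\epsilon_n)$, each pair in this region is achieved with $P_{\rm e}\le\epsilon_n$ and $L=O(\kappa_n)$.*

*Proof of Theorem 3:* Let $(R_1,R_2)$ satisfy (5), and put $\theta=\min\{R_2,c\}$. Then $(R_1-\theta,R_2-\theta)$ satisfies (4). If $\theta=R_2$, this is immediate. If $\theta=c$, it follows from $I(V;Y_2)=I(U;Y_2)+c$ and $I(V;Y_1)=I(U;Y_1)+\Delta+c$. Lemma 1(b) now proves achievability.

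The converse is standard. Use $U_j$, $V_j$ and $\Delta_j$ from the proof of Lemma 4, with $Q$ constant. Up to $o(n)$, (1) and (2) give
$$nR_1\le\sum_jI(V_j;Y_{1j}),\qquad nR_2=I(S;Z^n)\le\sum_jI(V_j;Z_j),$$
$$0\le n(R_1-R_2)\le I(S;Y_1^n)-I(S;Z^n)=\sum_j\Delta_j.$$
A uniform time index and compactness yield (5). ∎

**Corollary 1.** *Suppose that the channel is matched and $Y_2$ has a common output. At each pair in $\mathcal C^{\rm weak}\setminus\mathcal C^{\rm strong}$, the least leakage compatible with an admissible error probability $\epsilon_n$ has order $\sqrt{n\log(1/\epsilon_n)}$.*

*If only $P_{\rm e}\to0$ is required, the constraint $L=O(\sqrt n)$ gives the region $\mathcal R^{\rm W}$. Any constraint $L\le\ell_n$ with $\ell_n/\sqrt n\to\infty$ and $\ell_n=o(n)$ gives $\mathcal R^{\rm CH}$.*

*Proof of Corollary 1:* Combine Theorems 2 and 3. For the second claim, note that $\sqrt n=o(\kappa_n)$. For the third, choose $\log(1/\epsilon_n)=\ell_n/\sqrt n$, so that $\kappa_n=o(\ell_n)$. ∎

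**Corollary 2.** *Under the assumptions of Corollary 1, suppose that distinct inputs give distinct distributions of $Y_2$. Let $C_2$ be the capacity of $p(y_2|x)$.*

*(a) Under strong secrecy, $R_1=R_2$ whenever $R_2=C_2$, and also whenever the encoders are deterministic.*

*(b) Under weak secrecy, deterministic encoders achieve $(I(X;Y_1),I(X;Y_2))$ for every $p(x)$ with $I(X;Y_1)\ge I(X;Y_2)$.*

*In particular, the two regions differ if some input distribution achieving $C_2$ has $I(X;Y_1)>C_2$.*

*Proof of Corollary 2:* If $R_2=C_2$ in (4), then $I(X;Z|U)=I(X;Y_2)-I(U;Y_2)=0$. For deterministic encoders, the proof of Theorem 2 and the last claim of Lemma 4 give the same equality. Since the output distributions are distinct, $X$ is then a function of $U$, and so $\Delta=0$. This proves (a).

For (b), apply Lemma 1(b) to the pair $(\Delta,0)$ with $U$ constant, $V=X$ and $\theta=c$. That scheme uses no local randomness. ∎

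*Example:* Let $X$ be binary and $Y_1=X$. Let $Y_2$ and $Z$ be erasure channels that deliver $X$ with probability $q\in(0,1)$. Then $I(U;Y_2)=qI(U;X)$ and $\Delta=(1-q)I(V;X|U)$. In bits, the regions are the following subsets of $\{R_1\ge R_2\ge0\}$:
$$\mathcal C^{\rm weak}:\ \max\Big\{\frac{R_2}q,\frac{R_1-R_2}{1-q}\Big\}\le1,\qquad\mathcal C^{\rm strong}:\ \frac{R_2}q+\frac{R_1-R_2}{1-q}\le1.$$
The pair $(1,q)$ is weakly achievable, but its largest strongly achievable multiple is $(1/2,q/2)$. For $q=1/3$, the sum capacity falls from $4/3$ to $2/3$. With deterministic encoders it falls from $1+q$ to $2q$, and this ratio is unbounded as $q\to0$.

### D. General Channels

**Theorem 4.** *For every discrete memoryless channel, the following statements hold.*

*(a) $\frac12\mathcal C^{\rm weak}\subseteq\mathcal C^{\rm strong}$. No larger constant works for all channels.*

*(b) If $\mathcal C^{\rm weak}\ne\mathcal C^{\rm strong}$, then $Z\succeq Y_i$ with a tie for some $i$. If $Z\succeq Y_2$ without a tie, both regions equal $\mathcal R^{\rm W}$.*

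*(c) Suppose that both receivers have common outputs. Then $\mathcal C^{\rm weak}=\mathcal C^{\rm strong}$ if and only if $\mathcal C^{\rm weak}$, as a function of the transition probabilities, is continuous at this channel in Hausdorff distance.*

*Proof of Theorem 4:* Let $\mathcal K$ be the closure of the set of triples
$$\tfrac1k\big(I(T;Y_1^k),\,I(T;Y_2^k),\,I(T;Z^k)\big)$$
over all $k$ and all $p(t,x^k)$. This set is compact, and it is convex by concatenation of independent blocks. We claim that $(R_1,R_2)\in\mathcal C^{\rm weak}$ if and only if some $(a_1,a_2,b)\in\mathcal K$ satisfies
$$b\le R_i\le a_i,\qquad i\in\{1,2\}.\tag{9}$$

Necessity is (1). For sufficiency, take a $k$-letter distribution whose triple is within $\eta$ of $(a_1,a_2,b)$ in each coordinate. Use the rates $\max\{R_i-2\eta,0\}$, and draw an independent $T$-codeword for every message pair. Receiver $i$ has only $|\mathcal M_i|$ candidates, so decoding is reliable. The bound (3), with $N=|\mathcal M_{3-i}|$, gives $L\le3\eta n+o(n)$. Letting $\eta\to0$ proves the claim.

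If the inequalities in (9) are strict, no back-off is needed and (3) is exponentially small. The pair then lies in $\mathcal C^{\rm strong}$.

*Part (a).* Let $(R_1,R_2)\in\mathcal C^{\rm weak}$, say with $R_1\ge R_2$. By (1), $R_2\le\min_iI(X;Y_i)$ for some $p(x)$. By (1) and (2), $R_1-R_2\le\Delta$ for some $p(u,v,x)$. Hence $(R_2,R_2)$ and $(R_1-R_2,0)$ both lie in $\mathcal R^{\rm W}\subseteq\mathcal C^{\rm strong}$, and so their midpoint is strongly achievable. The example shows that the constant is best possible.

*Part (b).* First suppose that $Z$ is less noisy than neither receiver. Each receiver then has positive wiretap capacity [2]. Time sharing two wiretap codes gives $(a_1',a_2',0)\in\mathcal K$ with $a_1',a_2'>0$. If $(R_1,R_2)$ satisfies (9), the rates $(1-\eta)R_i+\eta a_i'/2$ satisfy it strictly for the triple $(1-\eta)(a_1,a_2,b)+\eta(a_1',a_2',0)$. Thus the two regions agree.

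By symmetry, it remains to treat $Z\succeq Y_2$ without a tie. Take a reliable and weakly secure code sequence, and regard the alphabets of $Z$ and $Y_2$ as disjoint. Independently for each $j$, let $A_j=Y_{2j}$ with probability $\tau$, and $A_j=Z_j$ otherwise. The function $f(\tau)=I(S;A^n)$ satisfies
$$-f'(\tau)=\sum_j\big[I(S;Z_j|A_{\setminus j})-I(S;Y_{2j}|A_{\setminus j})\big]\ge0.$$
By (1), $f(0)-f(1)=o(n)$. Hence $-f'(\tau_n)=o(n)$ for some $\tau_n\to0$.

The pairs $(I(T;Z|T'),I(T;Y_2|T'))$ with $(T,T')-X-(Y_2,Z)$ form a convex set, which is compact by the support lemma. As there is no tie, this set meets the diagonal only at the origin. At $\tau=\tau_n$, we therefore have
$$\sum_jI(S;A_j|A_{\setminus j})\le\sum_jI(S;Z_j|A_{\setminus j})=o(n).$$
Lemmas 3 and 4, with $\Omega=Z$ and $\hat S=S$, give $\mathcal C^{\rm weak}\subseteq\mathcal R^{\rm W}$. Lemma 1(a) completes this part.

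*Part (c).* Coupling two nearby channels letter by letter and applying Fano's inequality shows that $\mathcal K$ is continuous in the channel. By (9), $\mathcal C^{\rm weak}$ is upper semicontinuous.

Next, $\mathcal C^{\rm strong}$ is lower semicontinuous at the given channel. If $Z$ is less noisy than neither receiver, the pairs that satisfy (9) strictly are dense in it, and each remains strongly achievable on nearby channels. Otherwise, Theorem 2 gives $\mathcal C^{\rm strong}=\mathcal R^{\rm W}$, after exchanging the receivers if necessary. A pair satisfying (4), multiplied by $1-\eta$, still satisfies (4) on nearby channels, where we take $V=U$ if $\Delta=0$. If the two regions agree at the given channel, these two semicontinuity properties make $\mathcal C^{\rm weak}$ continuous there.

Conversely, suppose that the regions differ. By (b), we may assume $Z\succeq Y_2$. Replace $Y_2$ by a fixed symbol with probability $t>0$. The new output $Y_2'$ satisfies $I(T;Y_2')\le(1-t)I(T;Y_2)$, so there is no tie. By (b), the weak region of the new channel is its own $\mathcal R^{\rm W}$, which lies inside the original $\mathcal C^{\rm strong}$. This holds for all $t>0$, so $\mathcal C^{\rm weak}$ is discontinuous. ∎

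### E. The Gaussian Channel

Let $Y_\gamma=\sqrt\gamma X^n+N^n$, where $N^n$ is a standard Gaussian vector and every input satisfies $\|X^n\|^2\le n$. Receiver 1 has signal-to-noise ratio $\gamma_1$. Receiver 2 and the eavesdropper both have $\gamma_2$, where $0<\gamma_2<\gamma_1$. Write $\mathsf C(x)=\frac12\log(1+x)$.

**Theorem 5.** *For this channel, $\mathcal C^{\rm weak}$ is the parallelogram*
$$0\le R_2\le\mathsf C(\gamma_2),\qquad0\le R_1-R_2\le\mathsf C(\gamma_1)-\mathsf C(\gamma_2).$$
*The region $\mathcal C^{\rm strong}$ is strictly smaller. It is the union over $\alpha\in[0,1]$ of the sets*
$$0\le R_2\le\mathsf C(\gamma_2)-\mathsf C(\alpha\gamma_2),\qquad0\le R_1-R_2\le\mathsf C(\alpha\gamma_1)-\mathsf C(\alpha\gamma_2).$$

*Proof of Theorem 5:* For achievability, repeat the proof of Lemma 1 with $V=X=U+X'$. Here $U$ and $X'$ are independent Gaussian variables with total power slightly below one, and $X'$ has a fraction $\alpha$ of this power. The weak region uses $\alpha=1$. Bernstein's inequality replaces Hoeffding's. Codewords that violate the power constraint are replaced by zero. This happens with exponentially small probability, so it changes $P_{\rm e}$ and $L$ by exponentially small amounts.

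For the converses, let $m(\gamma)$ be the per-letter minimum mean square error in estimating $X^n$ from $Y_\gamma$. Let $m_S(\gamma)$ be the same quantity when $S$ is also known. We use the identities [17], [18]
$$\frac{d}{d\gamma}I(S;Y_\gamma)=\frac n2\big(m(\gamma)-m_S(\gamma)\big),\qquad m'(\gamma)=-\frac1n\mathbb E\operatorname{tr}\big(\operatorname{Cov}(X^n|Y_\gamma)^2\big).$$
The second gives $m'\le-m^2$, so $1/m(\gamma)-\gamma$ is non-decreasing and at least one. The same holds for $m_S$. Integrating $m\le1/(1+\gamma)$ and using (1) proves the weak converse.

Now take a strongly secure sequence with $P_{\rm e}\le\epsilon_n$ for an admissible $(\epsilon_n)$. Put $\sqrt{\gamma'}=\sqrt{\gamma_2}-\kappa_n/(\sqrt2\,n)$. Lowering $\gamma_2$ to $\gamma'$ shifts the output mean by a vector of squared norm at most $\frac12\log(1/\epsilon_n)$. By the Cauchy-Schwarz inequality, decoder 2 errs at $\gamma'$ with probability at most $\epsilon_n^{1/4}$.

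Let $\Phi=-\log p(M_2|M_1,Y_{\gamma'})$. A decision with posterior probability below $1/2$ is more often wrong than right, so $P\{\Phi>\log2\}\le2\epsilon_n^{1/4}$. Let $G$ be the event that $P\{\Phi>\log2\mid S,X^n\}\le1/2$. By Markov's inequality, $P(G)\to1$.

As a function of the output $y$, the variable $\Phi$ has gradient
$$\sqrt{\gamma'}\,\big(\mathbb E[X^n|M_1,y]-\mathbb E[X^n|S,y]\big),$$
whose norm is at most $2\sqrt{n\gamma_2}$. The Gaussian Poincaré inequality, used as in [19], gives $\operatorname{Var}(\Phi|S,X^n)\le4n\gamma_2$. A mean exceeds a median by at most one standard deviation, so
$$\mathbb E[\Phi|G]\le\log2+2\sqrt{n\gamma_2}.$$

From now on, condition the law of $(S,X^n)$ on $G$. The channel is unchanged, the error probability still vanishes, $H(S)$ decreases by $o(1)$, and the leakage is at most $(L+\log2)/P(G)$. Hence (1) still holds. Since entropy is at most cross-entropy, $H(M_2|M_1,Y_{\gamma'})=O(\sqrt n)$. Therefore
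$$I(S;Y_{\gamma_2})-I(S;Y_{\gamma'})\le I(M_1;Y_{\gamma_2})+H(M_2|M_1,Y_{\gamma'})=O(\sqrt n).$$

The difference $\gamma_2-\gamma'$ has order $\kappa_n/n$, so some $\gamma^*\in[\gamma',\gamma_2]$ has $m(\gamma^*)-m_S(\gamma^*)=o(1)$. Write
$$m_S(\gamma^*)=\frac\alpha{1+\alpha\gamma^*},\qquad m(\gamma^*)=\frac\beta{1+\beta\gamma^*}.$$
Then $\alpha,\beta\in[0,1]$ and $\beta-\alpha=o(1)$. By the monotonicity above, $m_S(\gamma)\ge\alpha/(1+\alpha\gamma)$ for $\gamma\le\gamma^*$, and $m(\gamma)\le\beta/(1+\beta\gamma)$ for $\gamma\ge\gamma^*$. Up to $o(1)$, (1) now gives $R_2\le R_1$ and
$$R_2\le\tfrac12\int_0^{\gamma_2}(m-m_S)\,d\gamma\le\mathsf C(\gamma_2)-\mathsf C(\alpha\gamma^*),$$
$$R_1-R_2\le\tfrac12\int_{\gamma_2}^{\gamma_1}m\,d\gamma\le\mathsf C(\beta\gamma_1)-\mathsf C(\beta\gamma_2).$$
Taking a subsequence on which $\alpha$ converges proves the converse for strong secrecy. Finally, $R_2=\mathsf C(\gamma_2)$ forces $\alpha=0$, so the inclusion is strict. ∎

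## V. Discussions and Conclusion

Wyner and Carleial-Hellman secrecy coding differ only in whether the index that confuses the eavesdropper carries a message. On a matched channel, letting it carry a message adds $I(V;Z|U)$ to both rates. When receiver 2 has a common output, Theorem 2 shows that no strongly secure code can use this gain to leave $\mathcal R^{\rm W}$. Under the assumptions of Corollary 2, removing all random components even confines strong secrecy to equal rates.

By Theorem 4, a gap between the capacity regions needs an exact tie, such as the one created by tapping a receiver. The effect nevertheless persists near a tie at finite blocklength. Suppose that $Y_2$ has a common output and that $Z$ is $Y_2$ further erased with probability $\delta_n$. Then $I(M_i;Y_2^n)\le L+n\delta_n\log|\mathcal Y_2|$. Theorem 2, applied to the matched channel, shows that strong secrecy at rates outside its region $\mathcal R^{\rm W}$ needs $n$ at least of order $\delta_n^{-2}\log(1/\epsilon_n)$.

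The common output assumption cannot simply be dropped. Let $Y_1=X$ consist of two bits, and let $Y_2=Z$ reveal one of them at random together with its position. The encoder $X=(M_a\oplus M_2,M_b\oplus M_2)$ achieves $(2,1)$ bits with zero error and zero leakage. This pair lies outside $\mathcal R^{\rm W}$ by the argument of Corollary 2.

The gap is also special to two receivers. Consider three or more receivers, each with positive capacity and each knowing all messages but its own. The proof of (9) carries over, with the conditions $R_i\le a_i$ and $b\le\sum_{l\ne i}R_l$. A common message of small rate $\delta$ gives $a_i=\delta\ge b$, and the rates $R_i=3\delta/4$ then satisfy every condition strictly. Mixing in this point, as in the proof of Theorem 4(b), shows that the weak and strong regions agree.

For two receivers, we have not obtained a single-letter formula when the eavesdropper is less noisy than neither of them. Theorem 4 shows that the two secrecy criteria have the same capacity region in that case.
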